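# The Price of Distrust: Multi-Step Strategies with Faulty Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A doxastic strategy succeeds as long as the data it trusts is correct. This paper studies multi-step strategies that succeed whichever $k$ of the $n$ data variables are wrong. Games are finite and given explicitly, variables have arbitrary finite ranges, and the goal is to maintain or to reach a condition with certainty. We assume that $k\le\rho n$ and that any two states differ in at least $\delta n$ variables, for fixed rationals $0<\rho,\delta<1$.

We locate sharp thresholds in the complexity of deciding whether such a strategy exists. If the set of faulty variables stays fixed during a play, the problem is P-complete for $\rho\le\delta/2$, PSPACE-complete for $\delta/2<\rho<\delta$, and 2EXPTIME-complete for $\rho>\delta$. For $\rho=\delta$, our bounds do not match. If the set can change at every step, the problem jumps from P to EXPTIME-complete exactly at $\rho=1-\sqrt{1-\delta}$, the Johnson radius of coding theory.

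## 1 Introduction

On 25 February 2009, Turkish Airlines Flight 1951 was descending towards Amsterdam Schiphol Airport. The Boeing 737 had two radio altimeters. At a height of about 1950 feet, the left one reported $-8$ feet. The autothrottle, which relied on that altimeter, reduced the thrust to idle, as it should just before touchdown. The autopilot, which relied on the right altimeter, kept raising the nose to stay on the glide path. The aircraft stalled and came down in a field, killing nine people (Dutch Safety Board 2010).

Jiang and Naumov (2024) introduce a language for such situations. They write $[C]^T_X\varphi$ if the values of the variables in dataset $X$ give coalition $C$ a strategy that achieves $\varphi$ whenever dataset $T$ is trustworthy. They call such a strategy *doxastic*. In their notation,

$$[\text{Autothrottle}]^{\mathit{left}}_{\mathit{left}}(\text{“The aircraft lands safely”}).\tag{1}$$

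They axiomatise this modality for one-step games and observe that a system which keeps adjusting to fresh data calls for multi-step games.

Statement (1) explains the accident, but it does not help a designer, who cannot tell in advance which altimeter will fail. The designer needs a *single* strategy that works under trust in the left altimeter and also under trust in the right one. We write

$$[\text{Autothrottle},\text{Autopilot}]^{1}\,\Box(\text{“The aircraft is safe”})\tag{2}$$

if there is a multi-step strategy that keeps the aircraft safe when at most one variable is faulty. In general, $[C]^k\Box\varphi$ and $[C]^k\Diamond\varphi$ say that $C$ can maintain or reach $\varphi$ although $k$ of the $n$ variables report arbitrary values. Faults are *static* if the set of faulty variables is fixed for the whole play. They are *mobile* if this set can change at every step, a term we borrow from Ostrovsky and Yung (1991).

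The classical defence against faults is redundancy. If any two states differ in at least $d$ variables and $2k<d$, then the true state can be recovered from the reported values. This is the principle of majority voting. For linear systems, an analogous condition is necessary and sufficient for reconstructing the state (Fawzi, Tabuada, and Diggavi 2014). However, knowing how to act requires less than knowing the state. When the two altimeters disagree, the aircraft cannot tell whether it is high or low, but it can climb away in either case. Thus, strategies can exist beyond the limit $2k<d$. How hard is it to tell whether they do?

We answer this question for explicitly given finite games whose variables have arbitrary finite ranges. Fix rationals $0<\rho,\delta<1$, suppose that $k\le\rho n$ and $d\ge\delta n$, and let $J=1-\sqrt{1-\delta}$. Note that $\delta/2<J<\delta$. We prove that the problem is complete for the following classes.

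| Fraction of faults | Static faults | Mobile faults |
|---|---|---|
| $\rho\le\delta/2$ | P | P |
| $\delta/2<\rho<J$ | PSPACE | P |
| $J\le\rho<\delta$ | PSPACE | EXPTIME |
| $\rho=\delta$ | not settled, see Section 6 | EXPTIME |
| $\rho>\delta$ | 2EXPTIME | EXPTIME |

By the time hierarchy theorem, the jump at $J$ for mobile faults and the jump at $\delta$ for static faults are unconditional. If P, PSPACE, and EXPTIME are distinct, then the harder kind of fault is first static, then mobile, and then static again.

The last row may be the least expected. Explicit games with imperfect information and these goals are EXPTIME-complete (Reif 1984; Chatterjee et al. 2007). Doubly exponential complexity usually comes from a succinct game or a complex goal. For example, Hagemeier, De Giacomo, and Vardi (2024) study synthesis with a known set of unreliable inputs, and their 2EXPTIME lower bound is inherited from temporal specifications. Here, the game is explicit, the goal is to avoid one state, and without faults the coalition would have perfect information.

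Unknown faulty sensors have also been studied in control theory. Wakaiki, Tabuada, and Hespanha (2019) characterise the languages that a supervisor can enforce against several possible attackers. Mao et al. (2022) show that reconstructing the state of a linear system under attack is NP-hard. To our knowledge, the dependence of strategic reasoning on the balance between faults and redundancy has not been classified before.

Sections 2 and 3 define the games and the modalities and state the main theorems. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 treats the case $\rho=\delta$, and Section 7 sums up.

## 2 Games

Jiang and Naumov (2024) take trustworthiness as a primitive notion. We instead give each variable a true value and regard it as trustworthy when it reports that value.

**Definition 1.** A *game* is a tuple $(W,V,\{D_x\}_{x\in V},\mathcal A,\Delta,M,\pi)$, where

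1. $V$ is a finite nonempty set of data variables, and $D_x$ is a finite set of values for each $x\in V$;
2. $W$ is a finite set of at least two states, and each state $w$ assigns a *true value* $w(x)\in D_x$ to each $x\in V$;
3. $\mathcal A$ and $\Delta$ are finite nonempty sets of actors and actions;
4. $M\subseteq W\times\Delta^{\mathcal A}\times W$ is a mechanism in which each state has a successor under each element of $\Delta^{\mathcal A}$;
5. $\pi(p)\subseteq W$ for each atomic proposition $p$.

A *coalition* is a set $C\subseteq\mathcal A$. For a joint action $a\in\Delta^C$, we write $w\xrightarrow{a}u$ if $(w,a',u)\in M$ for some $a'\in\Delta^{\mathcal A}$ that extends $a$.

A *reading* is any element $r\in\prod_{x\in V}D_x$. Its set of errors in state $w$ is

$$E(w,r)=\{x\in V\mid w(x)\ne r(x)\}.$$

Similarly, $E(w,u)$ is the set of variables on which states $w$ and $u$ differ. Throughout, $n=|V|$, and the *distance* $d$ of the game is the minimum of $|E(w,u)|$ over distinct states $w,u$.

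Games are given as explicit tables. In particular, by item 4, the number of joint actions is at most the size of the input.

## 3 Syntax and Semantics

Our formulae are generated by the grammar

$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid[C]^k\Box\varphi\mid[C]^k\Diamond\varphi,$$

where $C$ is a coalition and $k\ge0$ is an integer.

**Definition 2.** A *strategy* of coalition $C$ is a function $\sigma$ from finite sequences of readings to $\Delta^C$. A *play* of $\sigma$ from state $w_0$ is an infinite sequence $w_0,r_1,w_1,r_2,w_2,\dots$ of states and readings such that $w_i\xrightarrow{\sigma(r_1,\dots,r_i)}w_{i+1}$ for each $i\ge0$. The play is *$k$-admissible*

1. under static faults, if $\left|\bigcup_{i\ge1}E(w_i,r_i)\right|\le k$;
2. under mobile faults, if $|E(w_i,r_i)|\le k$ for each $i\ge1$.

Any finite prefix that obeys the bound extends to an admissible play, because all later readings can be correct.

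**Definition 3.** For either kind of fault, $w\Vdash p$ if $w\in\pi(p)$, the Boolean connectives have their usual meaning, and

1. $w\Vdash[C]^k\Box\varphi$ if $C$ has a strategy such that $\varphi$ holds in all states of each of its $k$-admissible plays from $w$;
2. $w\Vdash[C]^k\Diamond\varphi$ if $C$ has a strategy such that $\varphi$ holds in some state of each of its $k$-admissible plays from $w$.

The coalition knows the initial state. An uncertain start can be modelled by an extra first move.

Under static faults, a play is $k$-admissible iff some dataset $T$ of size $n-k$ is trustworthy throughout it. Hence, Definition 3 asks for one strategy that is doxastic for all such $T$ at once. If $k<d$, then each such $T$ identifies the state, so finding a doxastic strategy for one $T$ is a game with perfect information. In that range, all additional difficulty comes from not knowing which dataset to trust.

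**Definition 4.** For rationals $0<\rho,\delta<1$, the input of the model checking problem $\mathrm{MC}(\rho,\delta)$ is a game with $d\ge\delta n$, a state $w$, and a formula $\varphi$ whose superscripts are all at most $\rho n$. The question is whether $w\Vdash\varphi$.

**Theorem 1 (static faults).** *Under static faults, $\mathrm{MC}(\rho,\delta)$ is P-complete if $\rho\le\delta/2$, PSPACE-complete if $\delta/2<\rho<\delta$, and 2EXPTIME-complete if $\rho>\delta$.*

**Theorem 2 (mobile faults).** *Under mobile faults, $\mathrm{MC}(\rho,\delta)$ is P-complete if $\rho<1-\sqrt{1-\delta}$ and EXPTIME-complete otherwise.*

Each lower bound holds for a single actor and a formula with a single modality, of either kind. Reductions use logarithmic space for P and polynomial time for the other classes.

## 4 Upper Bounds

Subformulae can be evaluated one after another, so it suffices to handle one modality. Fix a game, a coalition $C$, a number $k\le\rho n$, a state $w_0$, and a set $G\subseteq W$. The goal is either $\Box G$ or $\Diamond G$. Let $U=W$ in the first case and $U=W\setminus G$ in the second. We assume $w_0\in U$, since otherwise the goal is already achieved. Reading $r$ is *close* to state $w$ if $|E(w,r)|\le k$.

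### 4.1 Explanations and Positions

Consider joint actions $a_1,\dots,a_t$ and readings $r_1,\dots,r_t$. An *explanation* of length $i\le t$ is a sequence $h=w_0,\dots,w_i$ of states in $U$ such that $w_{j-1}\xrightarrow{a_j}w_j$ for $1\le j\le i$ and the bound of Definition 2 holds up to step $i$. Its *fault set* is $F(h)=\bigcup_{1\le j\le i}E(w_j,r_j)$. Explanations form a tree under the prefix order.

Wherever two states differ, a reading is wrong for at least one of them. Thus, if $w_j$ and $w'_j$ are the $j$-th states of explanations $h$ and $h'$, then

$$E(w_j,w'_j)\subseteq F(h)\cup F(h').\tag{3}$$

The next definition adapts the subset construction of Reif (1984).

**Definition 5.** A *position* is a set of pairs $(w,F)$ with $w\in U$, $F\subseteq V$, and $|F|\le k$. The *position game* starts at $S_0=\{(w_0,\varnothing)\}$. At position $S$, the coalition picks $a\in\Delta^C$ and then its opponent picks a reading $r$. Under static faults, the next position is

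$$S\cdot(a,r)=\{(u,F\cup E(u,r))\mid (w,F)\in S,\ w\xrightarrow{a}u,\ u\in U,\ |F\cup E(u,r)|\le k\}.$$

Under mobile faults, each second component is then reset to $\varnothing$. For goal $\Box G$, the coalition wins if every visited position is *safe*, meaning that all its states are in $G$. For goal $\Diamond G$, it wins if the empty position is reached.

**Lemma 1.** *The coalition has a strategy for the goal iff it wins the position game. Consequently, $\mathrm{MC}(\rho,\delta)$ is in 2EXPTIME under static faults and in EXPTIME under mobile faults.*

*Proof.* In both games, a strategy is a function of the readings. By induction, the position after $t$ moves consists of the last states of the explanations of length $t$, paired with their fault sets (or with $\varnothing$, for mobile faults).

Each explanation extends to an admissible play. Hence, a strategy fails goal $\Box G$ iff some readings lead it to an unsafe position. By König's lemma, an infinite sequence of readings never leads to the empty position iff it belongs to an admissible play that stays in $U$. This proves the equivalence for goal $\Diamond G$.

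There are at most $2^{|W|2^n}$ positions under static faults and $2^{|W|}$ under mobile faults. The number of readings is at most exponential. Safety and reachability games are solved in time polynomial in the size of their graph. $\boxtimes$

Position $S'$ is *weaker* than position $S$ if for each $(w,F')\in S'$ there is $(w,F)\in S$ with $F\subseteq F'$. In particular, each subset of $S$ is weaker than $S$.

**Lemma 2.** *Suppose that, for each $S$ and $a$, the opponent's options $S\cdot(a,r)$ are replaced with another collection of positions, and that each member of either collection is weaker than some member of the other. Then the winner from each position is unchanged.*

*Proof.* Let $Z_t$ be the set of positions of the original game from which the coalition can stay safe for $t$ moves (goal $\Box G$) or reach the empty position within $t$ moves (goal $\Diamond G$). A position weaker than a safe one is safe, and a position weaker than the empty one is empty. Also, if $S'$ is weaker than $S$, then $S'\cdot(a,r)$ is weaker than $S\cdot(a,r)$. By induction, each $Z_t$ is closed under passing to weaker positions.

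Hence, one of the two collections lies in $Z_t$ iff the other does. By induction again, both games have the same sets $Z_t$. The winning region is $\bigcap_tZ_t$ or $\bigcup_tZ_t$, respectively. $\boxtimes$

### 4.2 Mobile Faults

The following is a standard form of the bound of Johnson (1962).

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be subsets of a set of size at most $\nu$, and let $y,z\ge0$. If $|Y_i|\ge y$ for all $i$, $|Y_i\cap Y_j|\le z$ for all $i\ne j$, and $y^2>z\nu$, then $m\le\nu^2/(y^2-z\nu)$.*

*Proof.* Apply the Cauchy–Schwarz inequality to the numbers of sets containing each element:

$$m^2y^2\le\Big(\sum_i|Y_i|\Big)^2\le\nu\sum_{i,j}|Y_i\cap Y_j|\le\nu(m\nu+m^2z).$$

Rearranging gives the bound. $\boxtimes$

**Lemma 4.** *For each fixed $m$, one can decide in polynomial time whether some reading is close to all of $m$ given states.*

*Proof.* Go through the variables one by one, keeping the set of vectors in $\{0,\dots,k\}^m$ that are attainable as the error counts so far. The reading exists iff this set is nonempty at the end. $\boxtimes$

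**Lemma 5.** *If $\rho<1-\sqrt{1-\delta}$, then $\mathrm{MC}(\rho,\delta)$ is in P under mobile faults.*

*Proof.* Fix a reading $r$. For the states $w$ close to $r$, the sets $V\setminus E(w,r)$ have size at least $(1-\rho)n$. Their pairwise intersections have size at most $n-d\le(1-\delta)n$. Since $(1-\rho)^2>1-\delta$, Lemma 3 bounds the number of these states by the constant $1/((1-\rho)^2-(1-\delta))$. Thus, only polynomially many positions need to be considered.

By Lemma 2, we can let the opponent move to any subset of $S\cdot(a,r)$. The options then correspond to the sets of $a$-successors in $U$ of the states of $S$ that are close to a common reading. Lemma 4 computes these options in polynomial time. $\boxtimes$

### 4.3 Static Faults

In this subsection, faults are static and $\rho<\delta$. Hence, $k<d$, and the number

$$c=\lfloor k/(d-k)\rfloor$$

is at most the constant $\rho/(\delta-\rho)$. The next lemma is a simple version of the tree argument that Gopalan, Guruswami, and Raghavendra (2011) use for interleaved codes.

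**Lemma 6.** *The tree of explanations has at most $|W|^c$ leaves. In particular, each reachable position has at most $|W|^c$ elements.*

*Proof.* Let $h'$ and $h''$ be distinct children of $h$. By (3) and because $F(h)\subseteq F(h'')$,

$$d\le|F(h')\cup F(h'')|\le k+|F(h')\setminus F(h)|.$$

Thus, at a branching node, the fault set of *every* child grows by at least $d-k$. A path from the root therefore contains at most $c$ branching nodes. Each node has at most $|W|$ children. $\boxtimes$

Lemma 6 alone gives only an exponential time bound. To do better, define the *profile* of a position $S$ as the family $\{F\mid(w,F)\in S\}$. We show that the profile changes rarely and that it almost determines the position.

**Lemma 7.** *Along any sequence of moves from $S_0$, the profile changes at most $(k+1)|W|^c$ times.*

*Proof.* If the profile changes after position number $i$, then some explanation of length $i$ has no child or has a child with a larger fault set. By Lemma 6, the tree is a union of at most $|W|^c$ paths from the root. Each path ends once, and its fault set grows at most $k$ times. $\boxtimes$

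**Lemma 8.** *At most $|W|^{c+1}$ reachable positions have the same profile.*

*Proof.* Fix a nonempty profile $\mathcal F$. Choose $F_0\in\mathcal F$ and set $Z=F_0$. As long as some $F\in\mathcal F$ satisfies $|Z\setminus F|\ge d-k$, choose such a set and replace $Z$ with $Z\cap F$. Since $|F_0|\le k$, this selects sets $F_0,\dots,F_j$ with $j\le c$. At the end, $Z=F_0\cap\dots\cap F_j$ and

$$|Z\cup F|<d\quad\text{for each }F\in\mathcal F.\tag{4}$$

Each position with profile $\mathcal F$ contains pairs $(u_0,F_0),\dots,(u_j,F_j)$ for some states $u_0,\dots,u_j$. It suffices to show that these states determine the position.

Let $S$ and $S'$ be reachable positions with profile $\mathcal F$ that both contain these pairs. Let $r$ and $r'$ be the last readings on the ways to them; for $S_0$, use the true values of $w_0$. For each $(w,F)\in S$, state $w$ agrees with $r$ outside $F$, and the same holds for $S'$ and $r'$. Hence, $r$ and $r'$ both agree with $u_i$ outside $F_i$ for each $i\le j$. It follows that they agree with each other outside $Z$.

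Now suppose that $(w,F)\in S$ and $(w',F)\in S'$. Then $w$ and $w'$ agree outside $Z\cup F$, so $w=w'$ by (4). Therefore, $S=S'$. $\boxtimes$

**Lemma 9.** *If $\rho<\delta$, then $\mathrm{MC}(\rho,\delta)$ is in PSPACE under static faults.*

*Proof.* We find the winner from a reachable position $S$ by recursion on the changes of the profile. A similar recursion is used for multi-environment decision processes (van der Vegt, Jansen, and Junges 2023).

The coalition wins from the empty position. For any other $S$, list the set $\mathcal S$ of positions that can be reached from $S$ without changing the profile. By Lemmas 6 and 8, this list has polynomial size. It can be built in polynomial space by trying the readings one at a time.

For each $S'\in\mathcal S$ and each joint action $a$, call the procedure on all positions $S'\cdot(a,r)$ that have a different profile, reusing the space. Keep one bit that tells whether the coalition wins from all of them. If it does not, then playing $a$ at $S'$ loses. If it does, then the opponent can win only by staying in $\mathcal S$. What remains is a safety or reachability game on $\mathcal S$, which is solved in polynomial time.

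Nested calls lie along one sequence of moves from $S_0$, with a change of the profile between consecutive calls. By Lemma 7, the depth of the recursion is polynomial. $\boxtimes$

**Lemma 10.** *If $\rho\le\delta/2$, then $\mathrm{MC}(\rho,\delta)$ is in P under static faults.*

*Proof.* Here, $2k\le d$. By Lemma 2, we can take the opponent's options after position $\{(w,\varnothing)\}$ and joint action $a$ to be

1. the empty position;
2. the positions $\{(u,\varnothing)\}$, where $u\in U$ is an $a$-successor of $w$;
3. the positions $\{(u_i,E(u_i,r))\mid 1\le i\le m\}$, where $m\ge2$ and $u_1,\dots,u_m\in U$ are distinct $a$-successors of $w$ close to a reading $r$.

At all other positions $S$, we allow any subset of $S\cdot(a,r)$.

Consider an option of the third kind and let $F_i=E(u_i,r)$. For $i\ne j$,

$$2k\le d\le|E(u_i,u_j)|\le|F_i\cup F_j|\le2k.$$

Thus, $d=2k$, the sets $F_i$ are disjoint and have size $k$, and $F_i\cup F_j=E(u_i,u_j)$. In particular, $m\le n/k\le2/\delta$.

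These fault sets cannot grow. Since $k<d$, each later position has the form $\{(v_i,F_i)\mid i\in I\}$ for some $I\subseteq\{1,\dots,m\}$. A reading that agrees with each $v_i$ outside $F_i$ exists iff any two states $v_i,v_j$ agree outside $F_i\cup F_j=E(u_i,u_j)$. Hence, the rest of the position game is a game on partial $m$-tuples of states, and it depends only on $u_1,\dots,u_m$.

There are polynomially many such games, each of polynomial size. Lemma 4 tells which of them the opponent can enter. Together with the positions of the first two kinds, they form a game of polynomial size. $\boxtimes$

## 5 Lower Bounds

All games in this section have one actor and three special states: $\mathsf{start}$, $\mathsf{win}$, and $\mathsf{lose}$. The last two lead only to themselves. We attribute nondeterministic choices to the *environment*, and we use explanations with $U=W$.

A game is *won* if some strategy reaches $\mathsf{win}$ in all its $k$-admissible plays from $\mathsf{start}$. It is *lost* if every strategy has such a play that reaches $\mathsf{lose}$. A won game satisfies both $[\mathcal A]^k\Diamond\,\mathsf{win}$ and $[\mathcal A]^k\Box\neg\mathsf{lose}$ at $\mathsf{start}$, and a lost game satisfies neither. Thus, each reduction serves both modalities.

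A *base block* is a set $B$ of variables whose true value in each state is the name of that state. It ensures that $d\ge|B|$. *Padding* variables have the single value $0$. True values that we leave unspecified are $0$. The ranges $D_x$ contain all values mentioned in a construction.

### 5.1 Beyond Half the Distance

The next proof uses the encoding of quantified formulae known from coverage games (Chatterjee, de Alfaro, and Majumdar 2008).

**Lemma 11.** *If $\rho>\delta/2$, then $\mathrm{MC}(\rho,\delta)$ is PSPACE-hard under static faults.*

*Proof.* Take a quantified Boolean sentence with $m$ variables whose matrix is a conjunction of nonempty clauses. We build a game that is won if the sentence is false and lost if it is true.

The non-special states are pairs of a *secret* $s\in\{1,2\}$ and a *stage*. From $\mathsf{start}$, the environment picks the secret, which never changes, and enters an initial stage. The play then proceeds as follows.

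1. The Boolean variables receive values in the order of quantification. The actor sets the universal ones and the environment sets the existential ones. The stage after each assignment is *marked* with the literal just made true.
2. The actor picks a clause, which leads to an unmarked stage for that clause.
3. The environment picks a literal of that clause, which leads to a last stage marked with this literal.
4. The actor guesses the secret. A correct guess leads to $\mathsf{win}$ and a wrong guess leads to $\mathsf{lose}$.

A stage records only the number of the step and the latest choice, so there are polynomially many stages.

The data variables are a base block $B$, another $m+1$ variables that show the stage, one variable for each of the $2m$ literals, and padding. The variable of a literal shows the secret if the stage is marked with that literal, and $0$ otherwise.

Let $n$ be least such that $\delta n+3m+3\le\min(1,2\rho)\,n$. Then $n=O(m)$. Choose $|B|\in\{\lceil\delta n\rceil,\lceil\delta n\rceil+1\}$ so that $|B|+m$ is even, and let $2k=|B|+m$. The listed variables fit among $n$ variables, $d\ge\delta n$, and $k\le\rho n$.

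Suppose that the sentence is false. States with different stages differ in at least $|B|+m+1>2k$ variables. By (3), up to the guess, all explanations of the same length have the same stages. Hence, the actor can follow a falsifying strategy and pick a false clause. By the last stage, $m+1$ distinct literals have been marked. Two explanations with different secrets would then differ on $|B|+m+1>2k$ variables, contrary to (3). Thus, the actor knows the secret and wins.

Suppose that the sentence is true, and fix a strategy of the actor. We build two plays, one for each secret, with the same stages and readings up to the guess. The environment follows a verifying strategy and picks a true literal. The two plays then differ only on $B$ and on $m$ literal variables, which makes $2k$ variables in total.

Number these variables in the order in which they first differ. Let the odd-numbered ones report their values for secret $1$ and the even-numbered ones their values for secret $2$. Wherever the plays agree, report the common value. Both plays are $k$-admissible. The actor makes the same guess in both, so one of them reaches $\mathsf{lose}$. $\boxtimes$

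### 5.2 Budget Games

The other two lower bounds start from an auxiliary game with partial observation.

**Definition 6.** A *budget game* consists of

1. a finite set $Q$ of nodes, a nonempty set of initial nodes, and disjoint sets of *good* and *bad* nodes;
2. a finite nonempty set $A$ of moves and, for each node and each move, a nonempty set of successors;
3. an observation $o(q)$ for each node $q$;
4. a finite set $R$ of resources, a set $\lambda(q)\subseteq R$ of resources *used* by each node $q$, and an integer budget $0\le\ell\le|R|$.

A *policy* $\tau$ maps nonempty sequences of observations to moves. A *$\tau$-run* of length $t$ is a sequence $q_0,\dots,q_t$ that starts at an initial node and in which, for each $i<t$, node $q_i$ is neither good nor bad and $q_{i+1}$ is its successor under move $\tau(o(q_0),\dots,o(q_i))$. The run is *cheap* if it uses at most $\ell$ distinct resources.

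The game is *positive* if there are a policy $\tau$ and a number $t^*$ such that each cheap $\tau$-run has length less than $t^*$ and does not end in a bad node. It is *negative* if each policy $\tau$ has a cheap $\tau$-run that ends in a bad node.

**Lemma 12.** *For each language in 2EXPTIME, there is a polynomial-time map that sends its members to positive budget games and all other words to negative ones. For a language in EXPTIME, the games can be chosen with $R=\varnothing$.*

*Proof.* The classes 2EXPTIME and EXPTIME are equal to alternating exponential space and alternating polynomial space, respectively (Chandra, Kozen, and Stockmeyer 1981).

We use machines in the following normal form. The input is stored in the control states. The tape is circular, has $2^\ell$ cells with $\ell\ge1$, and is initially blank. At step $t=0,1,\dots$, the machine scans cell $t\bmod2^\ell$. The control state, the scanned symbol, and one choice bit determine the written symbol and the next control state. All branches halt, but not before the first step. This form is obtained by adding a step counter and simulating each step of an ordinary machine in one turn of the tape. For 2EXPTIME, the number $\ell$ is polynomial in the input length. For EXPTIME, $2^\ell$ is polynomial.

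The budget game simulates each step in a round of $\ell+1$ moves. Its resources are $R=\{1,\dots,\ell\}\times\{0,1\}$, and its budget is $\ell$.

At move $j\le\ell$, the player announces bit $\gamma_j$ of the current address, starting from the least significant bit. The environment picks a bit $\alpha_j$, and the node entered uses resource $(j,\alpha_j)$. At the last move, the player announces the scanned symbol and a choice bit. If the control state is universal, the environment substitutes its own choice bit. The machine's transition is then applied to the announced symbol. Acceptance leads to a good node and rejection to a bad node.

As in the reductions of Reif (1984), the announcements are subject to hidden checks. A failed check leads at once to a bad node.

1. *Address check.* The initial node fixes an arbitrary index $i\le\ell$. The nodes store a bit $b$, initially $0$. In each round, it is checked that $\gamma_i=b$. Then $b$ is flipped if $\gamma_j=1$ for all $j<i$.
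2. *Symbol check.* The nodes store a symbol $z$, initially blank. If $\alpha_j=\gamma_j$ for all $j$ in a round, it is checked that the announced symbol is $z$. Then $z$ is replaced with the written symbol.

Each of the two conditions on the bits is tracked by one flag, so the game has polynomial size. The observation consists of the control state, the number of the move within the round, and the last choice bit.

The first round uses up the budget. Hence, a run is cheap iff the environment spells the same address $\alpha$ in every round. On a cheap run with truthful announcements, each round starts with $b$ equal to bit $i$ of the current address and $z$ equal to the content of cell $\alpha$. Thus, no check fails.

If the machine accepts, the player announces the truth and follows an accepting strategy. This is possible because the choice bits are observed. All cheap runs avoid bad nodes and have bounded length, so the game is positive.

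If the machine rejects, fix any policy. Until a good or bad node is reached, the observations do not depend on $i$ or $\alpha$, and so neither do the announcements. Let the environment follow a refuting strategy. If all announcements are true, the run ends in rejection. Otherwise, consider the first false announcement. If it is address bit $j$, take $i=j$ and any constant $\alpha$. If it is a symbol, take $\alpha$ to be the current address. In either case, a cheap run fails a check. Thus, the game is negative.

Finally, suppose that $2^\ell$ is polynomial. Record in each node, without changing its observation, the set of resources used so far. There are only $4^\ell$ such sets. Make a node good whenever its set has more than $\ell$ elements, and then drop the resources. This preserves positivity and negativity. $\boxtimes$

### 5.3 Secrets

We want the faults to hide the nodes of a budget game while leaving its observations intact. The obstacle is that the environment may spend its faults in other ways. To control this, we run many copies of the game, indexed by a secret, and let the actor win by naming a number that is *not* the secret. The environment must then keep all secrets possible at once.

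**Definition 7.** For a budget game $H$ and $m\ge1$, game $\mathcal G_m(H)$ has the three special states and the states $(s,q)$, where $s\in\{1,\dots,m\}$ is a secret and $q\in Q$. Its actions are the pairs $(a,g)$ with $a\in A\cup\{\mathsf{stop}\}$ and $g\in\{1,\dots,m\}$. State $\mathsf{start}$ leads to each state $(s,q)$ with $q$ initial. From state $(s,q)$, action $(a,g)$ leads

1. to $\mathsf{win}$, if $q$ is good;
2. otherwise, if $q$ is bad or $a=\mathsf{stop}$, to $\mathsf{lose}$ when $g=s$ and to $\mathsf{win}$ when $g\ne s$;
3. otherwise, to each $(s,q')$ such that $q'$ is a successor of $q$ under move $a$.

The data variables will be specified separately for the two kinds of fault. A *disguise* assigns a reading $r_o$ to each observation $o$ so that, for each secret $s$ and each cheap run $q_0,\dots,q_t$, the states $(s,q_0),\dots,(s,q_t)$ with the readings $r_{o(q_0)},\dots,r_{o(q_t)}$ obey the bound of Definition 2.

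**Lemma 13.** *If $H$ is negative and there is a disguise, then $\mathcal G_m(H)$ is lost.*

*Proof.* Given a strategy $\sigma$, let $\tau(o_0,\dots,o_i)$ be the first component of $\sigma(r_{o_0},\dots,r_{o_i})$, with $\mathsf{stop}$ replaced by an arbitrary move. Take a cheap $\tau$-run that ends in a bad node. Consider its first moment at which the node is bad or $\sigma$ plays $\mathsf{stop}$. The node at that moment is not good. Let $g$ be the number that $\sigma$ names then. The readings do not depend on the secret, so the same run with secret $g$ gives an admissible play that reaches $\mathsf{lose}$. $\boxtimes$

In the next proof, the set of faulty variables serves as a hidden memory. It stores the resources used so far and, through them, the address of one cell of an exponentially long tape.

**Lemma 14.** *If $\rho>\delta$, then $\mathrm{MC}(\rho,\delta)$ is 2EXPTIME-hard under static faults.*

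*Proof.* Take a budget game $H$ from Lemma 12. Let $n$ be least such that $\delta n+|R|+2\ell+2\le\rho n$, and let

$$|B|=\lceil\delta n\rceil,\qquad k=|B|+\ell,\qquad m=|B|+\ell+2.$$

Equip $\mathcal G_m(H)$ with the following $n$ variables:

1. a base block $B$;
2. $2\ell+1$ *observation variables*, each with value $o(q)$ in state $(s,q)$;
3. one variable for each resource $x\in R$, whose value in state $(s,q)$ is $s$ if $x\in\lambda(q)$ and $0$ otherwise;
4. padding.

The game has polynomial size, $d\ge\delta n$, and $k\le\rho n$.

Let reading $r_o$ show the name $\mathsf{start}$ on $B$, the value $o$ on the observation variables, and $0$ elsewhere. Along a cheap run, these readings are wrong only on $B$ and on at most $\ell$ resources. Hence, they form a disguise. By Lemma 13, the game is lost if $H$ is negative.

Suppose that $H$ is positive, with policy $\tau$ and bound $t^*$. Call a secret *unnamed* if, in the first reading, no variable of $B$ shows a state with that secret. There are at least $m-|B|=\ell+2$ unnamed secrets. An explanation with an unnamed secret has all of $B$ in its fault set, so it has at most $\ell$ faults outside $B$.

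The actor extracts an observation from each reading by a majority vote of the observation variables, choosing arbitrarily if no observation has a majority. She feeds these observations to $\tau$ and uses the results as the first components of her actions. After $t^*$ such actions, she plays $\mathsf{stop}$.

Call an explanation *running* if it has the current length and has not reached $\mathsf{win}$ or $\mathsf{lose}$. For a running explanation with an unnamed secret, all votes are correct, so its nodes form a $\tau$-run.

**Claim.** *At each moment up to the action $\mathsf{stop}$, there is an unnamed secret $g$ such that all running explanations with secret $g$ are cheap.*

*Proof of Claim.* Suppose not. For each unnamed secret $s$, pick a running explanation $h_s$ with that secret which uses more than $\ell$ resources. At most $\ell$ resources lie in $F(h_s)$, so $h_s$ uses some resource $x_s\notin F(h_s)$. When it did so, variable $x_s$ reported the value $s$.

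No state with another secret gives this value to $x_s$. Hence, $x_s\in F(h_{s'})$ for each unnamed $s'\ne s$. Since $x_{s'}\notin F(h_{s'})$, the resources $x_s$ are pairwise distinct. Therefore, each $F(h_s)$ contains at least $\ell+1$ resources, which is a contradiction. $\boxtimes$

At each moment, the actor names such a secret $g$. If the actual secret is not $g$, this action cannot lead to $\mathsf{lose}$. If it is $g$ and the play is still running, then the actual run is a cheap $\tau$-run. Its last node is not bad, and its length is less than $t^*$, so the action is not $\mathsf{stop}$. Again, the action cannot lead to $\mathsf{lose}$.

After the action $\mathsf{stop}$, each admissible play is therefore in state $\mathsf{win}$. Thus, the game is won. $\boxtimes$

For mobile faults, we use a code with long lists exactly at the Johnson radius. That the Johnson bound is essentially tight for general codes is known (Goldreich, Rubinfeld, and Sudan 2000). We also need each long list to carry a single observation.

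**Lemma 15.** *If $\rho\ge1-\sqrt{1-\delta}$, then $\mathrm{MC}(\rho,\delta)$ is EXPTIME-hard under mobile faults.*

*Proof.* Let $\beta=1-\rho$, so that $\beta^2\le1-\delta$. Take a budget game $H$ with $R=\varnothing$ from Lemma 12. Let $m=\lfloor\beta^{-4}\rfloor+1$, and let $W$ be the set of states of $\mathcal G_m(H)$.

Write $\rho=p/z$ with positive integers $p<z$. Let $e=\lceil\log_2|W|\rceil$ and $V=\mathbb Z_z^{e+1}$. Then $n$ is polynomial in $|W|$, and $k=\rho n$ is an integer. Give the states distinct vectors $v_w\in\{1\}\times\{0,1\}^e$, and let

$$T_w=\{x\in V\mid\langle v_w,x\rangle\in\{p,\dots,z-1\}\}.$$

For $w\ne u$, the homomorphism $x\mapsto(\langle v_w,x\rangle,\langle v_u,x\rangle)$ is onto $\mathbb Z_z^2$, because its image contains $(1,1)$ and one of $(1,0)$ and $(0,1)$. Hence, $|T_w|=\beta n$ and $|T_w\cap T_u|=\beta^2n$.

The *label* of state $(s,q)$ is $o(q)$. The special states receive three new labels. Labels are distinct from the names of states. Let $w(x)$ be the label of $w$ if $x\in T_w$ and the name of $w$ otherwise. Distinct states agree on at most $\beta^2n$ variables, so $d\ge\delta n$. States with different labels agree nowhere.

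The reading that shows $o$ on all variables is close to each state with label $o$. These readings form a disguise. By Lemma 13, the game is lost if $H$ is negative.

**Claim.** *If a reading $r$ is close to two states with different labels, then it is close to fewer than $m$ states.*

*Proof of Claim.* For each state $w$ close to $r$, the set $Y_w=V\setminus E(w,r)$ has size at least $\beta n$. These sets are disjoint for states with different labels. Thus, at most $\beta^{-1}$ labels occur.

The sets $Y_w$ for one label all avoid a set $Y_u$ for another label. So they lie in a set of size at most $\rho n$. Their pairwise intersections have size at most $\beta^2n$. By Lemma 3, their number is at most $\rho^2/(\beta^2-\beta^2\rho)\le\beta^{-3}$. In total, there are at most $\beta^{-4}<m$ close states. $\boxtimes$

Suppose that $H$ is positive, with policy $\tau$. If all states close to the current reading have the same label, then this is the label of the actual state. In this case, the actor follows $\tau$ and names any number. Otherwise, by the Claim, some number $g$ is the secret of no close state. She then plays $(\mathsf{stop},g)$ and reaches $\mathsf{win}$.

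If the second case never occurs, the nodes form a $\tau$-run, which is cheap because $R=\varnothing$. It avoids bad nodes and has bounded length, so it reaches a good node. Thus, the game is won. $\boxtimes$

### 5.4 Final Steps

*Proof of Theorems 1 and 2.* With $k=0$ and one variable that shows the state, $\mathrm{MC}(\rho,\delta)$ includes reachability and safety games on graphs. These are P-complete (Immerman 1981).

For static faults, the three upper bounds are Lemmas 10, 9, and 1. The two remaining lower bounds are Lemmas 11 and 14. For mobile faults, the upper bounds are Lemmas 5 and 1, and the remaining lower bound is Lemma 15. $\boxtimes$

## 6 When Faults Equal Redundancy

Theorem 1 omits the case $\rho=\delta$. We have not determined its exact complexity. The next theorem shows that the strict inequality $\rho>\delta$ is necessary for 2EXPTIME-hardness.

**Theorem 3.** *Under static faults, $\mathrm{MC}(\delta,\delta)$ is EXPTIME-hard and can be solved in time $2^{N^{O(\log N)}}$, where $N$ is the size of the input. In particular, it is not 2EXPTIME-hard.*

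*Proof.* For the lower bound, repeat the proof of Lemma 14 with $R=\varnothing$ and $\ell=0$. Take $n$ to be the denominator of $\delta$ and let $k=|B|=\delta n$. Since $\delta<1$, there is room for the one observation variable.

For the upper bound, note that $k\le d$. Let $\mathcal T$ be the tree of explanations $h$ whose *slack* $d-|F(h)|$ is positive. By (3), distinct children $h',h''$ of $h$ satisfy

$$d\le|F(h')|+|F(h'')|-|F(h)|.$$

That is, their slacks add up to at most the slack of $h$. At a branching node of $\mathcal T$, therefore, each child has a smaller slack, and all children but one have at most half the slack.

Let $f(y)$ be the largest number of leaves of $\mathcal T$ below a node of slack at most $y$, taken to be at least $1$. Then $f(1)=1$ and $f(y)\le f(y-1)+|W|f(\lfloor y/2\rfloor)$ for $y\ge2$. Summing gives $f(y)\le y|W|f(\lfloor y/2\rfloor)$. Hence,

$$f(d)\le(d|W|)^{\log_2d}.$$

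A reachable position thus has at most $f(d)$ fault sets of size less than $d$. A fault set of size $d$ first appears at a child $h'$ of some node $h\in\mathcal T$ and never changes afterwards. There are two cases.

*Case I:* node $h$ also has a child with fault set $F(h)$. Let $u$ be the last state of that child and $u'$ the last state of $h'$. By (3), $E(u,u')\subseteq F(h')$. Comparing sizes gives $F(h')=E(u,u')$. There are at most $|W|^2$ such sets.

*Case II:* node $h$ has no such child. Then $h$ is a leaf of $\mathcal T$, or the slack drops along each edge of $\mathcal T$ leaving $h$. Each path from the root has at most $d$ such nodes. Together, they give at most $d|W|f(d)$ sets.

Therefore, each reachable position has $N^{O(\log N)}$ elements, and there are $2^{N^{O(\log N)}}$ reachable positions. The time bound follows by solving the position game of Lemma 1 on these positions. The last statement of the theorem follows from the time hierarchy theorem. $\boxtimes$

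## 7 Conclusion

A doxastic strategy depends on a choice of which data to trust. We determined the computational cost of dispensing with that choice in explicit multi-step games with safety or reachability goals. Under static faults, the complexity changes at half the distance and at the distance. Under mobile faults, it changes at the Johnson radius.

Two questions remain open. The first is the exact complexity under static faults when $\rho=\delta$. The second is where the thresholds lie for Boolean data variables, since our lower bounds use ranges that grow with the game.
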